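# Entropy Comparison Simplifies the Identification of Fisher-Efficient Neural Codes

Claude

*Autonomous unpublished manuscript*

## Abstract

The way a neural code adapts carries information about what it is optimized for. Rast and Drugowitsch showed that, for one-dimensional Fisher-efficient codes, a fixed point of adaptation reveals the constraint whatever the objective, after which the objective can be measured. Here we give a short proof that uses no differential equations or optimal control. It rests on one identity: when a code is deformed, its average log-stretch equals its change in entropy. For differentiable, increasing, strictly concave objectives and continuous constraints, a locally Lipschitz stimulus density is a fixed point, in the sense of first-order optimality, exactly when it is a rescaled copy of the constrained maximum-entropy density. If the constraint rules out histogram equalization, this density and an optimal code for uniform stimuli determine, up to units, the constraint and the objective's Legendre transform over the observed range. The same identity shows that only logarithmic objectives have a stimulus-independent optimal parameter distribution. Two examples show that "Lipschitz" cannot be replaced by "continuous", nor first-order optimality by global optimality.

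## 1 Introduction

Sensory neurons match their responses to the statistics of their inputs. In the fly, contrast responses approximately equalize the histogram of natural contrasts [1], and motion responses rescale when the range of velocities changes [2]. The efficient coding hypothesis [3] explains such behavior as the solution to an optimization problem, which raises the question of whether the problem can be recovered from the behavior.

Much of the theory measures performance by Fisher information. Solutions are known for objectives that approximate mutual information [4], for power-law objectives [5, 6], and under metabolic constraints [7]. Information maximization at low noise reduces to maximizing output entropy [8], and a cost constraint then produces an exponentially tilted distribution [7, 9]. Rast and Drugowitsch [10] treated general objectives and constraints, and showed how adaptation separates the two. Their derivation, the only one we know, passes through three coupled Euler–Lagrange equations with a function-valued multiplier. Their characterization of the logarithmic objective uses a second formulation, based on the Pontryagin principle.

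In this work we obtain these results by comparing codes directly. It was observed in [10] that the argument of the objective is constant at a fixed point, so that the optimality equations reduce to those of the logarithm. We apply this observation to the objective itself, together with the classical entropy identity used in [8], and the equations are no longer needed. The other tools are standard: Gibbs' inequality and an elementary multiplier lemma. We first give the three special-case solutions, then the tests for constraints and for logarithmic objectives, and finally the identification theorem. Complete proofs are in Secs. S1–S3 of the supplementary material.

## 2 Results

We use the model of [10]. A stimulus $s$ has a continuous, positive density $p$ on an open interval $S$, which may be unbounded. It drives neural activity through a scalar parameter $\theta$. We measure this parameter by Fisher arc length (the flat-Fisher space of [10]), so that $\theta\in(0,L)$ with $L<\infty$, and the Fisher information about $\theta$ is one. Densities in any other parameterization are obtained by multiplying by the root Fisher information about that parameter.

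A *code* is a $C^1$ bijection $x:S\to(0,L)$ with $x'>0$. Its *sensitivity* $u$ and *parameter density* $q$ at $\theta=x(s)$ are

$$u(\theta)=x'(s)=\sqrt{I_s(s)},\qquad q(\theta)=p(s)/u(\theta),\tag{1}$$

where $I_s$ is the Fisher information about the stimulus. Observing $p$ and $I_s$ therefore gives $x$, $u$ and $q$. For a given $p$, matching cumulative distributions puts codes in one-to-one correspondence with continuous, positive densities $q$. All densities below are of this kind.

### 2.1 Approach

The efficient coding problem is

$$\max_x\ \int_S p\,f(x')\,ds\qquad\text{s.t.}\qquad\int_0^L q\,C\,d\theta\le M.\tag{2}$$

Throughout, the objective $f:(0,\infty)\to\mathbb R$ is *increasing, differentiable and strictly concave*, the constraint $C$ is *continuous* on $[0,L]$, and $\min C<M\le\infty$. We write

$$\varphi(u)=uf'(u)>0,\qquad \hat f(u)=uf'(u)-f(u).$$

Both are continuous, and the Legendre transform $\hat f$ is strictly decreasing.

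A code is *feasible* if it satisfies the constraint, and *slack* if it does so strictly. The *gain* of $y$ over $x$ is $\int p\,[f(y')-f(x')]$. A feasible code is *optimal* if no feasible code has positive gain over it.

A *perturbation* is a continuous function $k$ with compact support in $(0,L)$ and $\int k=0$. It is *admissible* if $q+\varepsilon k$ is feasible for small $\varepsilon>0$. A feasible code is a *steady state* if the gain of $q+\varepsilon k$ over $q$ is at most $o(\varepsilon)$ for every admissible $k$. This makes precise the first-order optimality by which [10] describes adapted codes. Every optimal code is a steady state.

One density plays a special role. It is the feasible density of largest entropy $H(q)=-\int q\log q$, namely

$$g(\theta)\propto e^{-\lambda C(\theta)},\tag{3}$$

where $\lambda\ge0$ is the smallest value that makes $g$ feasible. It does not depend on $f$.

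To see why entropy matters, replace $q$ by another density $r$. The new code is $T\circ x$, where $T$ is the increasing map that carries $q$ to $r$. Each stimulus has its sensitivity multiplied by $e^t$, where the *log-stretch* is $t=\log T'=\log q-\log(r\circ T)$. Changing variables gives

$$\text{gain}=\int q\,[f(ue^t)-f(u)],\qquad\int q\,t=H(r)-H(q),\tag{4}$$

the latter whenever $H(q)$ is finite. To first order the gain is $\int q\,\varphi(u)\,t$, a multiple of the entropy change if $\varphi(u)$ is constant. This happens when $\varphi$ is constant, which is the logarithmic objective, and when $u$ is constant, which is the fixed point.

### 2.2 Special-case solutions

#### 2.2.1 Logarithmic objective

If $f=\alpha\log+\beta$ with $\alpha>0$, then for every $p$ the unique optimal code has

$$q=g,\qquad\text{that is,}\qquad I_s(s)\propto p(s)^2e^{2\lambda C(x(s))}.\tag{5}$$

#### 2.2.2 Absent or slack constraint

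A slack code, and hence any code when $M=\infty$, is optimal if and only if

$$f'\big(\sqrt{I_s(s)}\big)\propto1/p(s).\tag{6}$$

#### 2.2.3 Uniform stimulus distribution

If $p$ is uniform, a feasible code is a steady state if and only if

$$-\hat f(u(\theta))=Z+\mu C(\theta)\tag{7}$$

for constants $Z$ and $\mu\ge0$, with $\mu=0$ if the code is slack. Such a code is the unique optimum. (The multiplier is written with the opposite sign in [10].)

### 2.3 Signatures of the objective and the constraint

#### 2.3.1 Uniform stimuli reveal whether the constraint binds

For uniform $p$ and any objective, the histogram-equalizing code $q\equiv1/L$ is optimal if and only if $\lambda=0$. If $\lambda>0$, an optimal code has non-constant sensitivity, and $\mu>0$ in Eq. (7).

#### 2.3.2 Only logarithmic objectives give stimulus-independent parameter distributions

Whatever the constraint, a single density $q$ is optimal for every $p$ if and only if $f=\alpha\log+\beta$. The reason is that any other objective has two sensitivities with different values of $\varphi$. A suitable stimulus distribution places the larger value where a deformation stretches the code and the smaller where it compresses it, and so makes the deformation profitable.

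#### 2.3.3 The fixed point identifies the constraint, and further probes identify the objective

On a bounded interval $S$, the *linear code* $x(s)=as+b$ is the only code with $q(x(s))\propto p(s)$. We call $p$ a *fixed point* if its linear code is a steady state. This includes every $p$ whose linear code is optimal. Below, "up to units" means up to an increasing affine map of a function's values. Applying such a map to $f$, or jointly to $C$ and $M$, leaves problem (2) unchanged.

**Theorem.** *Under the assumptions of Sec. 2.1:*

1. *A locally Lipschitz density $p$ on a bounded interval is a fixed point if and only if its linear code has $q=g$, that is,*
$$p(s)\propto q(x(s))\propto e^{-\lambda C(x(s))}.\tag{8}$$
*This condition does not involve $f$. If $\lambda>0$, such a fixed point determines $C$ and $M$ up to units.*

2. *If $\lambda>0$ and $g$ is known, an optimal code for uniform stimuli determines $\hat f$ up to units on the range of its sensitivity. A slack optimal code for non-uniform stimuli determines $f$ up to units on the range of its sensitivity, without knowledge of $C$.*

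3. *Suppose that $f(u)/u\to0$ as $u\to\infty$, as assumed in [10]. If a code of either kind in part 2 is observed on a stimulus interval of each length $\ell>0$, then $f$ is determined up to units on all of $(0,\infty)$.*

Parts 1 and 2 are the identification result of [10], including its unconstrained edge case. Part 3 extends the recovery beyond the sensitivities visited by a single probe.

Our regularity assumptions are no stronger than those used in [10]. Although that paper lists only continuity, its fixed-point derivation differentiates $p$ and $f$, and its other arguments use $f''<0$ and $C'$. With $p$ and $C$ merely continuous, part 1 is false (Sec. S4.2).

If $\varphi$ is non-increasing, as for $\log u$ and $-u^{-\gamma}$ with $\gamma>0$, the linear code with $q=g$ is also globally optimal. For general $f$ it need not be (Sec. S4.1).

## 3 Discussion

The fixed point is independent of the objective because a code of constant sensitivity samples $f$ at only one point, and at one point every objective is tangent to a logarithm. This accounts for both the exponential form of the fixed point and its agreement with the information-maximizing code.

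The theorem says what the relevant codes reveal once they are observed. Like [10], we do not prove that a smooth optimum exists for every probe, or that the closed-loop iteration proposed there converges. The example in Sec. S4.1 shows that a system which always reaches a global optimum may have no Lipschitz fixed point to find. Conditions for convergence, and extensions to multidimensional stimuli, are natural next questions.

## Statement of Broader Impact

This work simplifies the mathematics behind an existing experimental proposal and clarifies when it applies. It involves no new data or interventions.

---

# Supplementary Material

## S1 General approach

### S1.1 Multipliers and maximum entropy

The first lemma is a form of the classical du Bois-Reymond argument.

**Lemma 1.** *Let $q$ be feasible and $w$ continuous on $(0,L)$. Then $\int wk\le0$ for all admissible $k$ if and only if $w=Z+\mu C$, where $\mu\ge0$ and $\mu=0$ if $q$ is slack. In that case $\int w\,(r-q)\le0$ for every feasible $r$.*

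*Proof.* Assume the inequalities. If $\int k=\int Ck=0$, both $\pm k$ are admissible, so $\int wk=0$. A linear functional that vanishes on the common kernel of two others is a combination of them, so $w=Z+\mu C$. If $C$ is constant, take $\mu=0$. Otherwise some perturbation has $\int Ck<0$. It is admissible, which gives $\mu\ge0$. If $q$ is slack, $-k$ is admissible too, which gives $\mu=0$.

Conversely, for such $w$ we have $\int w(r-q)=\mu\int C(r-q)\le0$ for every feasible $r$, including $r=q+\varepsilon k$. ∎

Now take $w=-\log q$. If it has the form in Lemma 1, then Gibbs' inequality (as in [11, Ch. 12]) gives, for every feasible $r\ne q$,

$$H(r)-H(q)=-\int r\log\frac rq+\int w\,(r-q)<0.\tag{9}$$

So at most one feasible density has this form. The density $g$ does. Indeed, the mean cost under Eq. (3) is continuous in $\lambda$ and tends to $\min C<M$, so the smallest feasible $\lambda$ exists, and the cost equals $M$ if $\lambda>0$. Thus $g$ is the unique entropy maximizer, and for feasible $q$,

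$$q=g\iff-\int k\log q\le0\ \text{ for all admissible }k.\tag{10}$$

### S1.2 Small deformations

**Lemma 2.** *Let $k\ne0$ be a perturbation, let $t$ be the log-stretch from $q$ to $q+\varepsilon k$, and put $\|t\|=\int q|t|$. As $\varepsilon\downarrow0$,*

$$\int q\,[f(ue^t)-f(u)]=\int q\,\varphi(u)\,t+o(\|t\|),\qquad\int q\,t=-\varepsilon\int k\log q+o(\varepsilon).\tag{11}$$

*The first estimate is uniform over measurable $u$ whose values, where $t\ne0$, lie in a fixed compact subset of $(0,\infty)$. Moreover, $\|t\|\ge c\varepsilon$ for some $c>0$, and $\|t\|=O(\varepsilon)$ if $q$ is locally Lipschitz.*

*Proof.* The map $T$ is the identity outside a compact interval containing the support of $k$. We work on that interval, where $q$ is bounded above and away from zero. Matching cumulative distributions gives

$$\int_{T(\theta)}^{\theta}q=\varepsilon\int_0^{T(\theta)}k,$$

so $\max|T(\theta)-\theta|$ lies between two positive multiples of $\varepsilon$. By the upper bound, $t=\log q-\log\big((q+\varepsilon k)\circ T\big)$ tends to zero uniformly, and is $O(\varepsilon)$ if $q$ is locally Lipschitz. The lower bound, together with $\max|T(\theta)-\theta|\le\int|e^t-1|=O(\|t\|)$, gives $\|t\|\ge c\varepsilon$.

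The first estimate in Eq. (11) now follows from $f(ue^t)-f(u)=\int_0^t\varphi(ue^\tau)\,d\tau$ and the continuity of $\varphi$. The second is the entropy identity (4) on our interval, differentiated at $\varepsilon=0$. ∎

## S2 Finding the special-case solutions

### S2.1 Logarithmic objective

By Eq. (4), the gain of a feasible $r\ne g$ over $g$ is $\alpha\,(H(r)-H(g))$. This is negative by Eq. (9), which proves Eq. (5). ∎

### S2.2 Absent or slack constraint

Let $x$ be slack and optimal, and let $j$ be continuous with compact support in $S$ and $\int j=0$. The code with derivative $x'+\varepsilon j$ is feasible for small $\varepsilon$ of either sign. Hence $\int pf'(x')\,j=0$ for all such $j$, and $pf'(x')$ is constant.

Conversely, if $pf'(x')=Z$, concavity bounds the gain of any code $y$ by $Z\int(y'-x')=0$. ∎

### S2.3 Uniform stimulus distribution

If $p=1/\ell$, then $u=1/(\ell q)$ and the objective is $\int\Psi(q)$, where $\Psi(v)=vf(1/(\ell v))$. This is the divergence form noted in [10]. Since $\Psi'(q)=-\hat f(u)$, Lemma 1 shows that Eq. (7) characterizes steady states.

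Since $\Psi'$ is strictly decreasing, a steady state satisfies

$$\Psi(r)\le\Psi(q)+(Z+\mu C)(r-q),$$

strictly wherever $r\ne q$. Integrating and using Lemma 1 shows that $q$ is the unique optimum. (The integral of $\Psi(q)$ is finite: $\Psi$ lies below an affine function, and constant $r$ gives a lower bound.)

If $\lambda=0$, the uniform $q$ is feasible and satisfies Eq. (7) with $\mu=0$. If $\lambda>0$, it is infeasible, so an optimal code has non-constant $u$, which forces $\mu>0$. This proves the test in Sec. 2.3.1. ∎

## S3 Adaptation to the stimulus distribution

### S3.1 Invariance forces a logarithm

One direction of Sec. 2.3.2 is Eq. (5). For the other, suppose that $q$ is optimal for every $p$ but $f$ is not logarithmic. Then $\varphi(a)>\varphi(b)$ for some $a,b>0$.

Perturbations form an infinite-dimensional space, so some $k\ne0$ has $\int kC=\int k\log q=0$. It is admissible, and Lemma 2 gives $\int qt=o(\varepsilon)=o(\|t\|)$. Note that $t$ does not depend on $p$. Put $u=a$ where $t>0$ and $u=b$ elsewhere. By Eq. (11),

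$$\int q\,[f(ue^t)-f(u)]=\tfrac12\big(\varphi(a)-\varphi(b)\big)\|t\|+o(\|t\|)>0$$

for small $\varepsilon$. Fix such an $\varepsilon$. By dominated convergence, the integral remains positive for some continuous $u$ with values between $a$ and $b$.

Now define $s(\theta)=\int_0^\theta1/u$ and $p(s(\theta))=q(\theta)u(\theta)$. For this stimulus density, the code with parameter density $q$ has sensitivity $u$. By Eq. (4) it is not optimal, a contradiction. ∎

### S3.2 The fixed point (Theorem, part 1)

The linear code has constant sensitivity $a$, and its density $q$ is a rescaled copy of $p$, hence locally Lipschitz. By Lemma 2, the gain of $q+\varepsilon k$ is

$$-\varepsilon\,\varphi(a)\int k\log q+o(\varepsilon).$$

Since $\varphi(a)>0$, Eq. (10) says that the code is a steady state exactly when $q=g$.

If $\lambda>0$, then $\int gC=M$, and so

$$\lambda\,(C-M)=-\log g-H(g).\tag{12}$$

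This determines $C$ and $M$ up to units. ∎

For the remark on global optimality, let $\varphi$ be non-increasing. Then $f(ae^t)-f(a)\le\varphi(a)t$ for all $t$. By Eq. (4), the gain of any feasible $r$ over the linear code with density $g$ is at most $\varphi(a)(H(r)-H(g))\le0$.

### S3.3 Recovering the objective (Theorem, parts 2 and 3)

If $\lambda>0$, Eqs. (7) and (12) show that an optimal code for uniform stimuli satisfies

$$\hat f(u(\theta))=\frac\mu\lambda\log g(\theta)+\text{const},\qquad\frac\mu\lambda>0.$$

This gives $\hat f$ up to units on the range of $u$. For a slack optimal code, Eq. (6) gives $f'$ up to a positive factor on that range, and hence $f$ and $\hat f$ up to units. This proves part 2.

In both cases $x'$ is continuous and non-constant. On an interval of length $\ell$ its average is $L/\ell$, so its range contains a neighborhood of $L/\ell$. Two objectives consistent with the observations in part 3 therefore satisfy $\hat f_2=\alpha\hat f_1+\beta$, with $\alpha>0$, near every point of $(0,\infty)$. Because $\hat f_1$ is strictly monotone, the constants agree on overlapping neighborhoods, and so are the same everywhere.

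Finally, $(f(u)/u)'=\hat f(u)/u^2$ and $f(u)/u\to0$ give

$$f(u)=-u\int_u^\infty\frac{\hat f(v)}{v^2}\,dv.$$

Hence $f_2=\alpha f_1-\beta$. ∎

## S4 Limits of the fixed-point characterization

The proofs above do not use this section. Its examples show why the theorem is stated as it is.

### S4.1 A fixed point need not be a global optimum

Take $f(u)=\sqrt u$, $S=(0,3)$, $L=3$ and $\delta=1/50$. Let $p$ be proportional to $\delta$ on $(1,2)$ and to $1$ elsewhere. Put $C=\log(\max p/p)$ and $M=\int pC$.

Let $y$ be the piecewise linear map sending $0,\ 1-\delta/2,\ 1,\ 2,\ 3$ to $0,\ 1,\ 2,\ 2+\delta,\ 3$. Its cost is $M/2$. Adding the contributions of the four pieces, its gain over the identity is at least

$$\frac{0+(\sqrt{\delta/2}-\delta/2)-\delta-\delta}{2+\delta}>0.$$

Smooth $p$ and $y$ in small neighborhoods of their breakpoints, and define $C$ and $M$ from the smoothed $p$ by the same formulas. By bounded convergence, $y$ stays feasible and its gain stays positive. Now $p=g$ by Sec. S1.1, but the linear code is not optimal.

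### S4.2 Continuity alone is not enough

We construct continuous $p$ and $C$ for which the linear code is globally optimal although $q\ne g$. Below, $c$ denotes positive constants that do not depend on the code.

Take $S=(0,1)$, $L=1$ and $f(u)=-1/u$. Let $p=\rho^2$, where $\rho>0$ on $[0,1]$ and, for some constants $\kappa,K>0$,

$$\kappa|I|^{1/2}\le\max_I\rho-\min_I\rho\le K|I|^{1/2}\quad\text{for every closed interval }I\subset[0,1].$$

The Weierstrass function $\sum_{n\ge1}B^{-n/2}\sin(B^ns)$ satisfies these bounds for large $B$ [12, Example 11.3], so a shifted and scaled copy will do.

For a code $y$, put $h(s)=y(s)-s$ and $E=(\rho\circ y-\rho)^2+(\sqrt{y'}-1)^2$. We first show that

$$\int E\ge c\int|h|.\tag{13}$$

Fix a large integer $N$ and then a small $\eta\in(0,1)$. For $s_0$ with $d=|h(s_0)|>0$, let $I=[s_0-Nd,\,s_0+Nd]\cap[0,1]$. We claim that $\int_IE\ge cd^2$.

- Suppose $\int_I|h'|\ge\eta d$. Since $|h'|\le E+2\sqrt E$, Cauchy–Schwarz gives $\int_IE\ge cd\ge cd^2$.
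- Otherwise $|h-h(s_0)|<\eta d$ on $I$. As $h(0)=h(1)=0$, the interval has full length $2Nd$. On the grid $s_0+jd$, $|j|<N$, the function $\rho$ oscillates by at least $\kappa\sqrt{2Nd}-2K\sqrt d\ge\sqrt d$. So its values at two neighboring grid points, which we label $s_1$ and $s_1+h(s_0)$, differ by at least $\sqrt d/(2N)$. For $|s-s_1|\le\eta d$ it follows that
$$|\rho(y(s))-\rho(s)|\ge\frac{\sqrt d}{2N}-3K\sqrt{\eta d}\ge\frac{\sqrt d}{4N},$$
which proves the claim.

The Vitali covering lemma selects disjoint intervals $I_i$ such that every $I$ meets some $I_i$ with $d\le2d_i$. Then $s_0$ lies within $3Nd_i$ of the center of $I_i$, so $\int|h|\le12N\sum_id_i^2$. This proves Eq. (13).

Now put $C(\theta)=\log(\max p/p(\theta))+\delta\theta$ and $M=\int pC$, with $\delta>0$. Let $D(v)=\log v+1/v-1\ge0$. By Eq. (4), a feasible code $y$ with density $r$ has gain $H(r)-H(p)-\int pD(y')$ over the identity. Feasibility gives $-\int(r-p)\log p\le\delta\int p|h|$. Together with the standard bound $\int r\log(r/p)\ge\int(\sqrt r-\sqrt p)^2$, this yields

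$$\text{gain}\le\delta\int p|h|-\int\Big[\big(\rho-(\rho\circ y)\sqrt{y'}\big)^2+pD(y')\Big].$$

The bracket is at least $c(\sqrt{y'}-1)^2$, by its first term for large $y'$ and by its second term otherwise. By the triangle inequality, it is then at least $cE$. So for small $\delta$, Eq. (13) shows that no gain is positive, and the identity is optimal.

However, $p=g$ would require $(\lambda-1)\log p(\theta)=\lambda\delta\theta+\text{const}$. This is impossible, because $\delta>0$ and $\log p$ is not affine.
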